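# Near-Optimal Distillation of Arbitrary Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation is used when the student is too small to represent its teacher, yet existing efficient algorithms for distilling language models assume that the teacher is itself simple. We remove this assumption. Given the next-token probabilities of *any* teacher, we construct in polynomial time a linear recurrent student whose KL divergence from the teacher is at most $(1+c)\,\mathrm{OPT}+\varepsilon$. Here $\mathrm{OPT}$ is the least divergence of any $m$-state language model and $c>0$ is any fixed constant. The factor does not grow with the sequence length, and the student's size does not depend on the teacher. Supervised training on the teacher's text has the same objective, but attaining any finite factor that way is as hard as learning parity with noise. We also prove a computational capacity gap: under the same hardness assumption, a strictly better teacher can be superpolynomially harder to distill.

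## 1 INTRODUCTION

In knowledge distillation, a small student learns from the predictions of a large teacher (Hinton et al., 2015; Kim and Rush, 2016). Experiments on language models reveal two patterns. Distillation shortens training, although supervised learning catches up when given enough data (Busbridge et al., 2025). Its benefit also shrinks when the teacher is much stronger than the student, an effect called the *capacity gap* (Mirzadeh et al., 2020; Busbridge et al., 2025).

Xie et al. (2026) propose that distillation leaves the solution unchanged and makes it easier to find. They prove a reduction in asymptotic variance for generalized linear models and a saving in iterations for rank-1 matrix approximation. Supervised learning already solves both problems efficiently. The central question therefore remains: can a teacher that the student cannot represent make an intractable training problem tractable?

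We show that it can, for language modeling with recurrent students and with no assumption on the teacher. For sequences of $T$ tokens from a vocabulary of size $q$, our results are as follows.

- **Low-rank approximation.** In time polynomial in $m,T,q$ and $1/\varepsilon$, we find a student whose squared Hellinger distance to the teacher is at most that of the best $m$-state model plus $\varepsilon$ (Theorem 3.2).
- **Maximum likelihood.** Our main result concerns the usual distillation loss. In time $(mTq/\varepsilon)^{O(1/c)}$, we find a student with KL divergence at most $(1+c)\,\mathrm{OPT}+\varepsilon$, however large $\mathrm{OPT}$ is (Theorem 4.2 and Corollary 4.3).
- **The capacity gap.** If learning parity with noise is hard, no such guarantee is possible from independent samples, even when they carry soft labels. We also construct increasingly accurate teachers that are increasingly hard to distill. This shows that an essentially exponential dependence on $1/c$ is necessary, unless the best known algorithm for noisy parity can be improved (Theorem 5.1).

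## 2 PRELIMINARIES

We first set up the distillation problem and then define the models with which the student competes.

### 2.1 Knowledge Distillation

Let $\Sigma$ be a vocabulary of $q\ge2$ tokens. A language model is a distribution $P$ on $\Sigma^T$. We write $P(u)$ for the probability of a prefix $u$, and $P(z\mid u)$ for the probability that the string $z$ comes next. A *teacher call* takes a prefix and returns the distribution of the next token. Our algorithms make calls only on prefixes that the teacher has generated.

The distillation loss of a student $Q$ is
$$
\mathrm{KL}(P\|Q)=\sum_{t=1}^T\mathbb E_{x\sim P}\,\mathrm{KL}\big(P(\cdot\mid x_{<t})\,\|\,Q(\cdot\mid x_{<t})\big).
$$
Up to an additive constant, this is also the population log loss of supervised training on text from $P$. The two methods thus share an objective and differ in their access to $P$. We also use the squared Hellinger distance
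$$
\mathrm{Hel}^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}.
$$

#### 2.1.1 Related Work

Learning a finite-state language model from samples is as hard as learning parity with noise (Kearns et al., 1994). Queries remove this barrier when the teacher is simple. Mahajan et al. (2023) learn hidden Markov models from conditional probabilities, and Liu and Moitra (2025) learn every low-rank language model from conditional samples. Golowich et al. (2025) treat teachers whose logit matrices are approximately low rank. Our benchmark class is a subclass of the low-rank models, but our teacher may be arbitrarily far from it. To our knowledge, no earlier polynomial-time algorithm achieves a constant factor for arbitrary teachers, even against two-state models.

Weiss et al. (2019) extract automata from general language models, without a comparison to the best automaton. Sharan et al. (2018) show that a window of $\ell$ tokens predicts an $m$-state source with excess loss about $(\log m)/\ell$ per token, at a cost exponential in $\ell$. Rohatgi et al. (2025) show that, under misspecification, next-token training incurs a Hellinger approximation factor that grows with $T$.

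Other computational accounts assume structure in the teacher or its labels (Boix-Adserà, 2024; Panigrahi et al., 2025; Daniely, 2026). Diakonikolas et al. (2024) allow arbitrary queried labels, for Gaussian inputs and in time exponential in $1/\varepsilon$. Appendix A credits the techniques that we use.

### 2.2 Recurrent Language Models

For $v:\Sigma^\ell\to\mathbb R$, each cut between positions arranges the values of $v$ in a matrix, with prefixes as rows and suffixes as columns. The *cut rank* of $v$ is the largest rank of these matrices.

We call $v$ *linear recurrent of width $W$* if
$$
v(y)=A_1(y_1)A_2(y_2)\cdots A_\ell(y_\ell)
$$
for matrices with at most $W$ rows and columns, the first being a row and the last a column. Our students are language models of this form. Their prefix probabilities are obtained by replacing each later factor with $\sum_aA_t(a)$, so prediction and sampling are efficient.

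**Definition 2.1.** The *root rank* of a language model $H$ is the cut rank of $x\mapsto\sqrt{H(x)}$. Let $\mathcal H_m$ be the set of language models of root rank at most $m$.

An *$m$-state model* keeps one of $m$ states, draws each token from a distribution determined by the state, and updates the state deterministically from the token. Both rules may depend on the position. This covers every recurrent network with $\log_2m$ bits of memory.

**Lemma 2.2.**

1. Every $m$-state model belongs to $\mathcal H_m$.
2. If $v\ge0$ is nonzero and linear recurrent of width $m$, then $v^2/\|v\|^2\in\mathcal H_m$.
3. For every hidden Markov model $H$ with $r$ hidden states and every $\gamma\in(0,1)$, some model $H'$ of root rank $(rTq/\gamma)^{O(r)}$ satisfies $H'\ge e^{-\gamma}H$ pointwise.

The proof is in Appendix B.

#### 2.2.1 Notation

Inner products and norms are Euclidean, so $\|\sqrt P\|=1$. Logarithms are natural. An interval $I=(i,j]$ consists of positions $i+1,\dots,j$, where $0\le i<j\le T$. Running time counts teacher calls, random draws, and arithmetic operations on reals, including square roots. Throughout, $\varepsilon,\delta\in(0,1)$.

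## 3 LOW RANK APPROXIMATION

We begin by approximating a weighted version of $\sqrt P$. This vector has exponentially many entries, but continuations sampled from the teacher reveal its dominant subspaces. Proofs for this section appear in Appendix C.

Fix an interval $I=(i,j]$ and a weight function $w:\Sigma^j\to[0,1]$. Let $x$ be the first $i$ tokens of a draw from $P$, and let $y$ be its tokens in $I$. Define $\psi:\Sigma^{j-i}\to\mathbb R$ by
$$
\langle\psi,v\rangle=\mathbb E\left[\frac{w(xy)\,v(y)}{\sqrt{P(y\mid x)}}\right]\qquad\text{for all }v. \tag{1}
$$

The following *sweep* has an integer parameter $n$. It builds spaces $V_k$ of functions of the tokens in $(k,j]$, starting from $V_j=\mathbb R$. For $k=j-1,\dots,i$, it performs three steps.

1. Set $U_k=\mathbb R^\Sigma\otimes V_{k+1}$. Let $\beta(z)$ list the values at $z$ of an orthonormal basis of $U_k$.
2. Sample $n$ prefixes $u_1,\dots,u_n$ of length $k$. For each $u_l$, sample $qn^2$ continuations $z$ of length $j-k$, and let $\hat a_l$ be the average of $w(u_lz)\beta(z)/\sqrt{P(z\mid u_l)}$. Regard $\hat a_l$ as an element of $U_k$.
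3. If $k>i$, set $V_k=\mathrm{span}(\hat a_1,\dots,\hat a_n)$. If $k=i$, return $\sum_l\hat a_l$, scaled to unit norm.

If the span or the sum in Step 3 is zero, use the first basis function instead.

**Lemma 3.1 (Sweep).** The sweep uses $\mathrm{poly}(n,T,q)$ time and evaluations of $w$. It returns a unit vector $\phi$ that is linear recurrent of width $n$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le3T\sqrt m\,n^{-1/4}$ such that
$$
\langle\psi,\phi\rangle\ge\langle\psi,v\rangle-\xi
$$
for every unit vector $v$ of cut rank at most $m$.

**Theorem 3.2 (Hellinger distance).** For every teacher $P$, one can compute in time $\mathrm{poly}(m,T,q,1/\varepsilon,1/\delta)$ a linear recurrent student $Q$ such that, with probability at least $1-\delta$,
$$
\mathrm{Hel}^2(P,Q)\le\inf_{H\in\mathcal H_m}\mathrm{Hel}^2(P,H)+\varepsilon.
$$

Step 2 is where a teacher offers more than a corpus. A useful feature of the future can correlate positively with some prefixes and negatively with others. These correlations cancel when averaged over independent sequences. Many continuations of one prefix measure each correlation before it cancels.

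## 4 MAXIMUM LIKELIHOOD

Theorem 3.2 is informative only when some small model overlaps with the teacher on whole sequences. If small models lose a little at every token, their KL divergence grows with $T$ and the overlap can vanish. We handle this regime by fitting a model to every interval and letting the student restart between intervals. Proofs for this section appear in Appendix D.

### 4.1 A Single Interval

With $x,y$ as in (1) and $\kappa\in(0,1)$, consider
$$
J(f)=\mathbb E\log\left(\kappa+\frac{f(y)}{\sqrt{P(y\mid x)}}\right),\qquad f\ge0,\quad\|f\|\le1.
$$
This is a regularized log-likelihood in the square root $f$ of the student's probabilities. It is concave and smooth, and its gradient has the form (1), up to scaling. The sweep therefore supplies ascent directions for the Frank–Wolfe method. We will need the resulting first-order condition.

**Lemma 4.1 (Interval models).** Let $\kappa,\zeta\in(0,1)$. In time $\mathrm{poly}(m,T,q,1/\kappa,1/\zeta,1/\delta)$, one can compute a linear recurrent distribution $Q_I$ on $\Sigma^{j-i}$ with the following property. With probability at least $1-\delta$, every $v\ge0$ of cut rank at most $m$ satisfies
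$$
\mathbb E\left[\frac{v(y)}{\sqrt{Q_I(y)}+\kappa\sqrt{P(y\mid x)}}\right]\le(1+\zeta)\|v\|. \tag{2}
$$

### 4.2 Whole Sequences

The student marks each position as a *break* independently with a small probability $p$. At a break it emits a uniform token. It fills each maximal interval $I$ without breaks, called a *segment*, with an independent draw from $Q_I$. Thus
$$
Q(x)=\sum_{B\subseteq\{1,\dots,T\}}(p/q)^{|B|}(1-p)^{T-|B|}\prod_{I\text{ a segment of }B}Q_I(x_I). \tag{3}
$$

**Theorem 4.2 (Distillation of an arbitrary teacher).** Let $\Delta\ge2$. For every teacher $P$, one can compute a linear recurrent student $Q$, with running time and width
$$
\mathrm{poly}(e^\Delta,m,T,q,1/\varepsilon,1/\delta),
$$
such that the following holds with probability at least $1-\delta$. For every $H\in\mathcal H_m$,
$$
\mathrm{KL}(P\|Q)\le\Big(1+\frac{L}{\Delta-1}\Big)\mathrm{KL}(P\|H)+\varepsilon,
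\qquad L=O\big(\log(mTq/\varepsilon)\big).
$$
If in addition $P\le e^\Delta H$ pointwise, then $\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|H)+\varepsilon$.

Choosing $\Delta=1+L/c$ gives a polynomial-time approximation scheme.

**Corollary 4.3.** For $c\in(0,1]$ and every teacher $P$, one can compute in time $(mTq/\varepsilon)^{O(1/c)}\,\mathrm{poly}(1/\delta)$ a student that, with probability at least $1-\delta$, satisfies
$$
\mathrm{KL}(P\|Q)\le(1+c)\inf_{H\in\mathcal H_m}\mathrm{KL}(P\|H)+\varepsilon.
$$

By Lemma 2.2, there is also such a scheme for hidden Markov models with any fixed number of hidden states.

To see why the theorem holds, follow a sequence and place a break whenever $H$ has fallen $\Delta$ nats behind the teacher since the previous break. On the resulting segments, (2) forces $Q_I$ to match $H$ up to a polynomial factor, with high probability. This factor does not depend on $\Delta$. Each break then costs the student at most $L$ nats more than $H$, while $H$ has already paid about $\Delta$ nats to cause it. The student need not know where the breaks belong, because (3) sums over all placements.

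The excess loss is thus at most proportional to the gap $\mathrm{KL}(P\|H)$ and, for large budgets, inversely proportional to the logarithm of the training time. We next show that such a tradeoff is unavoidable.

## 5 THE CAPACITY GAP

In the problem $\mathrm{LPN}_d$ of learning parity with noise, one receives independent pairs $(v,b)$ with $v$ uniform on $\{0,1\}^d$. The task is to distinguish two cases with constant advantage. In the first, $b=\langle s,v\rangle\oplus e$ for a fixed unknown $s$ and $e\sim\mathrm{Bernoulli}(1/8)$, with arithmetic modulo two. In the second, $b$ is an independent uniform bit. The best known running time is $2^{O(d/\log d)}$ (Blum et al., 2003).

Let $T=2d+1$, and write a binary sequence as $(u,v,b)$ with $u,v\in\{0,1\}^d$. The two-state model $H_s$ draws $u$ and $v$ uniformly and sets $b=\langle s,v\rangle\oplus e$.

For each $u$, independently fix table entries $V(u)\sim\mathrm{Uniform}(\{0,1\}^d)$ and $E(u)\sim\mathrm{Bernoulli}(1/8)$. For $0\le k\le d$, the teacher $P^{(k)}$ draws $u$ uniformly, copies the first $k$ bits of $v$ from $V(u)$, draws the other bits uniformly, and sets $b=\langle s,v\rangle\oplus E(u)$. On prefixes of probability zero, it returns the uniform distribution.

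Regard $P^{(d)}$ as the data distribution. The teachers improve strictly with $k$, since
$$
\mathrm{KL}(P^{(d)}\|P^{(k)})=(d-k)\log2.
$$
Each teacher is also the conditional expectation of the data distribution given the table entries that it uses. A student trained from it therefore has the same expected log loss on the data as on the teacher's text.

We say that a learner *matches $H_s$ on $P$* if, for every $s$, it outputs an autoregressive model $Q$ with
$$
\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|H_s)+1/10
$$
with probability at least $2/3$ over the tables and the run. Its running time includes the time to evaluate $Q$ on one sequence.

**Theorem 5.1 (Supervision, distillation, and the gap).** Let $d$ be large and $t\le2^{d/4}$.

1. If a time-$t$ learner matches $H_s$ on $P=H_s$ from independent sequences, then $\mathrm{LPN}_d$ is solvable in time $\mathrm{poly}(t,d)$.
2. The same conclusion holds if it matches $H_s$ on $P^{(k)}$, for any $k$, from independent sequences together with the next-token distributions along them.
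3. With teacher calls, one can match $H_s$ on $P^{(k)}$ in time $\mathrm{poly}(d,2^k)$.
4. If a time-$t$ learner matches $H_s$ on $P^{(k)}$ using arbitrary teacher calls, then $\mathrm{LPN}_k$ is solvable in time $\mathrm{poly}(t,d)$.

The proof is in Appendix E. Part 1 is the argument of Kearns et al. (1994). Since $\mathrm{OPT}=0$ there, it excludes every finite approximation factor for supervised learning. Parts 2 and 3, with $k=0$, show that the ability to revisit a prefix can matter even when soft labels are available.

Parts 3 and 4 give the capacity gap. If $\mathrm{LPN}_k$ requires time $2^{\Omega(k/\log k)}$, then the cost of distilling $P^{(k)}$ lies between $2^{\Omega(k/\log k)}$ and $2^{O(k)}$, up to factors polynomial in $d$.

Finally, $\mathrm{KL}(P^{(d)}\|H_s)\le d+3$. An approximation scheme run with $c=1/(20(d+3))$ and $\varepsilon=1/20$ therefore matches $H_s$. Under the same assumption, every such scheme needs time $\exp\big(\Omega(c^{-1}/\log c^{-1})\big)$, even for $m=q=2$.

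## 6 CONCLUSION

Every language model can be distilled in polynomial time to within any fixed factor greater than one of the best finite-state loss, plus an arbitrarily small additive error. Training on independent samples has the same objective and admits no comparable guarantee if noisy parity is hard. The advantage is computational, and it can disappear as the teacher moves further beyond the student's capacity.

Our results have three main limitations. The student is polynomially larger than the models with which it competes, and the polynomial is large. The algorithm is a layerwise first-order method, so we make no claim about end-to-end SGD on transformers. For general hidden Markov models, our running time is exponential in the number of hidden states. Whether polynomial time suffices in that case, or for all low-rank models, remains open.

# Appendix

## A RELATED WORK CONTINUED

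The nested projections in Section 3 come from tensor-train decomposition (Oseledets, 2011) and matrix product state tomography (Cramer et al., 2010). The closest precedent for Theorem 3.2 is the improper agnostic tomography algorithm of Bakshi et al. (2024), which requires copies of a quantum state. We replace their measurements with teacher continuations, using the length-squared sampling of Frieze et al. (2004) and the inner-product estimator used by Tang (2019). Han et al. (2018) use squared matrix product states as generative models.

Lemma 4.1 applies the method of Frank and Wolfe (1956), in the spirit of greedy mixture estimation (Li and Barron, 1999). Its use as a tail bound follows the competitive optimality of log-optimal portfolios (Bell and Cover, 1980). Mixing over segmentations is standard in expert tracking (Herbster and Warmuth, 1998). Lemma D.1 uses a barycentric spanner (Awerbuch and Kleinberg, 2008), a tool that Liu and Moitra (2025) also apply to conditional distributions.

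The new steps are to optimize the likelihood through its square root, using the sweep as the linear oracle, and to charge restarts to the loss of the unknown benchmark. Together they turn an additive bound on overlap into a multiplicative bound on KL divergence.

## B Deferred proofs for Section 2

### B.1 Proof of Lemma 2.2

For an $m$-state model, $\sqrt{H(uz)}=\sqrt{H(u)}\sqrt{H(z\mid u)}$, and the second factor depends on $u$ only through its state. Every row is therefore a multiple of one of $m$ vectors. This proves Part 1. Part 2 holds because width $m$ implies cut rank at most $m$.

For Part 3, write $H(x)=\|\alpha_T\|_1$, where $\alpha_0$ is a probability vector and $\alpha_t=\alpha_{t-1}A_t(x_t)$. The matrices $A_t(a)$ are nonnegative, and $\sum_aA_t(a)$ is row stochastic. Put $\eta=\gamma/(2T)$. Define $\hat\alpha_t$ by the same recursion, but after each step round every coordinate up to the grid
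$$
\{\eta(1+\eta)^l/(rq^T):l=0,1,\dots\}.
$$
Then $\hat\alpha_t\ge\alpha_t$. The total mass $Z_t=\sum_{x\in\Sigma^t}\|\hat\alpha_t(x)\|_1$ satisfies
$$
1\le Z_t\le(1+\eta)Z_{t-1}+\eta\le(1+2\eta)Z_{t-1}.
$$
Hence $Z_t\le e^\gamma<3$, and each coordinate takes at most $(rTq/\gamma)^{O(1)}$ values.

The model $H'=\|\hat\alpha_T\|_1/Z_T$ satisfies $H'\ge e^{-\gamma}H$. At cut $t$, the row of $\sqrt{H'}$ is determined by $\hat\alpha_t$, which takes at most $(rTq/\gamma)^{O(r)}$ values. ∎

## C Deferred proofs for Section 3

### C.1 Proof of Lemma 3.1

**Representation.** Each $V_k$ has dimension at most $n$, so $\dim U_k\le qn$. Use the tensor product basis for $U_k$, and obtain an orthonormal basis of $V_k$ by Gram–Schmidt in these coordinates. Its values at a string $az$ are a matrix depending on $a$, times the values of the basis of $V_{k+1}$ at $z$. This gives the claimed width and running time.

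**The discarded directions.** For a prefix $u$ of length $k$ with $P(u)>0$, define
$$
r_u(z)=w(uz)\sqrt{P(z\mid u)},\qquad z\in\Sigma^{j-k}.
$$
Then $\|r_u\|\le1$ and $\psi=\mathbb E_xr_x$. Condition on $U_k$, and let $a(u)=\sum_zr_u(z)\beta(z)$ be the coordinates of the projection of $r_u$ onto $U_k$.

Given $u_l$, each term averaged in Step 2 has mean $a(u_l)$. Its expected squared norm is at most $\sum_z\|\beta(z)\|^2\le qn$. Therefore
$$
\mathbb E\|\hat a_l-a(u_l)\|^2\le1/n. \tag{4}
$$
Let $G=\mathbb E_u\,a(u)a(u)^\top$ and $G_n=\frac1n\sum_la(u_l)a(u_l)^\top$. Since $\|a(u)\|\le1$, we have $\mathbb E\|G-G_n\|_F\le n^{-1/2}$.

For $i<k<j$, define
$$
\tau_k^2=\max\big\{\mathbb E_u\langle r_u,e\rangle^2:\ e\in U_k\cap V_k^\perp,\ \|e\|\le1\big\}.
$$
Every such $e$ is orthogonal to all the $\hat a_l$. It follows that
$$
\tau_k^2\le\|G-G_n\|_F+\frac1n\sum_l\|a(u_l)-\hat a_l\|^2,
$$
and so $\mathbb E\tau_k\le\sqrt2\,n^{-1/4}$.

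**Summing over cuts.** Write $[v]_k$ for the matrix of a function on $I$ at cut $k$. The row of $[r_x]_k$ indexed by $y'$ is $\sqrt{P(y'\mid x)}\,r_{xy'}$, or zero if $P(y'\mid x)=0$. By Jensen's inequality,
$$
\|[\psi]_ke\|^2\le\mathbb E_x\|[r_x]_ke\|^2=\mathbb E_u\langle r_u,e\rangle^2. \tag{5}
$$
Let $\Pi_k$ project each row at cut $k$ onto $V_k$. Then $\Pi_j$ is the identity, and $\Pi_{k+1}$ projects each row at cut $k$ onto $U_k$. By (5), the matrix $[(\Pi_{k+1}-\Pi_k)\psi]_k$ has operator norm at most $\tau_k$.

If $v$ is a unit vector of cut rank at most $m$, then $[v]_k$ has nuclear norm at most $\sqrt m$. Telescoping gives
$$
\langle\psi,v\rangle\le\|\Pi_{i+1}\psi\|+\sqrt m\sum_{k=i+1}^{j-1}\tau_k. \tag{6}
$$

**The last step.** At $k=i$, the vector $\Pi_{i+1}\psi$ has coordinates $\bar a=\mathbb E_xa(x)$. Put $\hat a=\frac1n\sum_l\hat a_l$. The summands are independent with mean $\bar a$, and by (4) their expected squared norm is at most $2$. Thus $\mathbb E\|\hat a-\bar a\|\le\sqrt{2/n}$. The output satisfies
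$$
\langle\psi,\phi\rangle\ge\|\hat a\|-\|\hat a-\bar a\|\ge\|\bar a\|-2\|\hat a-\bar a\|,
$$
including when $\hat a=0$. By (6), we may take $\xi=2\|\hat a-\bar a\|+\sqrt m\sum_k\tau_k$. Its expectation is at most $3T\sqrt m\,n^{-1/4}$. ∎

### C.2 Proof of Theorem 3.2

Run the sweep on $(0,T]$ with $w=1$, so that $\psi=\sqrt P$, and return $Q=\phi^2$. This is a distribution, and it is linear recurrent with matrices $A_t(a)\otimes A_t(a)$. For every $H\in\mathcal H_m$,
$$
\langle\sqrt P,\sqrt Q\rangle\ge\langle\sqrt P,\phi\rangle\ge\langle\sqrt P,\sqrt H\rangle-\xi.
$$
With $n=\lceil(3T\sqrt m/(\varepsilon\delta))^4\rceil$, Markov's inequality gives $\xi\le\varepsilon$ with probability at least $1-\delta$. ∎

## D Deferred proofs for Section 4

### D.1 Proof of Lemma 4.1

The derivative of $J$ at $f\ge0$ in the direction $v$ is
$$
D_f(v)=\mathbb E\left[\frac{v(y)}{f(y)+\kappa\sqrt{P(y\mid x)}}\right].
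$$
It equals $\langle\psi,v\rangle/\kappa$ for the weight
$$
w(xy)=\frac{\kappa\sqrt{P(y\mid x)}}{f(y)+\kappa\sqrt{P(y\mid x)}}\in[0,1].
$$
We use three facts about nonnegative $f,g$ in the unit ball.

- We have $D_f(f)\le1$.
- We have $\log\kappa\le J(f)\le\log(1+\kappa)$, by Jensen's inequality and Cauchy–Schwarz.
- Along the line segment from $f$ to $g$, the second derivative of $J$ is at least
$$
-\kappa^{-2}\,\mathbb E\big[(g(y)-f(y))^2/P(y\mid x)\big]\ge-\kappa^{-2}\|g-f\|^2\ge-2\kappa^{-2}.
$$

Let $K=\lceil16/(\zeta^2\kappa^4)\rceil$ and $\theta=K^{-1/2}$. Start from the positive constant unit vector $f_0$. At step $t=0,\dots,K-1$, run the sweep with the weight of $f_t$ to obtain $\phi_t$, with error $\xi_t$, and set
$$
f_{t+1}=(1-\theta)f_t+\theta|\phi_t|.
$$
The weight can be evaluated from the earlier outputs and the teacher's probabilities along the sampled sequence.

For a unit vector $v\ge0$ of cut rank at most $m$, Lemma 3.1 gives
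$$
D_{f_t}(|\phi_t|)\ge D_{f_t}(\phi_t)\ge D_{f_t}(v)-\xi_t/\kappa.
$$
Consequently,
$$
J(f_{t+1})-J(f_t)\ge\theta\big(D_{f_t}(v)-1-\xi_t/\kappa\big)-\theta^2/\kappa^2.
$$
The total increase of $J$ is at most $\log(1+1/\kappa)\le\kappa^{-2}$. Sum over $t$ and divide by $\theta K$. Writing $\bar\xi$ for the average error, we obtain
$$
\frac1K\sum_{t<K}D_{f_t}(v)\le1+\frac{\bar\xi}{\kappa}+\frac{2}{\kappa^2\sqrt K}\le1+\frac{\bar\xi}{\kappa}+\frac\zeta2.
$$
Choose $n=\lceil(6T\sqrt m/(\kappa\zeta\delta))^4\rceil$ in every sweep. Then $\bar\xi/\kappa\le\zeta/2$ with probability at least $1-\delta$, and this event does not depend on $v$.

For $v\ge0$, the map $f\mapsto D_f(v)$ is convex and nonincreasing. Hence $\bar f=\frac1K\sum_{t<K}f_t$ satisfies $D_{\bar f}(v)\le1+\zeta$.

The vector $\bar f$ is a convex combination of $f_0,|\phi_0|,\dots,|\phi_{K-2}|$. Let $Q_I$ be the same convex combination of their squares. It is a linear recurrent distribution of width at most $Kn^2$, and $\sqrt{Q_I}\ge\bar f$ by Jensen's inequality. This proves (2) for unit vectors, and homogeneity gives the general case. ∎

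### D.2 Two lemmas on the benchmark

The first lemma lets an interval model ignore the preceding context at a polynomial cost.

**Lemma D.1.** Let $H\in\mathcal H_m$ and $I=(i,j]$. There is a function $g\ge0$ of cut rank at most $m$, with $\|g\|\le m^{3/2}$, such that
$$
\sqrt{H(y\mid x)}\le g(y)
$$
for all $y\in\Sigma^{j-i}$ and all $x\in\Sigma^i$ with $H(x)>0$.

*Proof.* For $z\in\Sigma^{T-j}$, put $h_x(y,z)=\sqrt{H(yz\mid x)}$. These nonnegative unit vectors span a space of dimension $r\le m$. Choose $r$ of them, $h_{x_1},\dots,h_{x_r}$, that span the largest volume. By Cramer's rule, every $h_x$ is a combination of these with coefficients in $[-1,1]$. Therefore $h_x\le\bar h:=\sum_sh_{x_s}$ entrywise, and $\|\bar h\|\le m$.

Let $W$ be the row space of $\sqrt H$ at cut $j$. Let $\lambda(z)$ be the norm of the projection onto $W$ of the coordinate vector at $z$. Then $\|\lambda\|^2=\dim W\le m$. A nonnegative $h\in W$ satisfies $h(z)\le\|h\|\lambda(z)$. Multiplying by $h(z)$ and summing gives $\|h\|\le\langle h,\lambda\rangle$.

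Since $h_x(y,\cdot)\in W$, it follows that
$$
\sqrt{H(y\mid x)}=\|h_x(y,\cdot)\|\le\langle h_x(y,\cdot),\lambda\rangle\le\langle\bar h(y,\cdot),\lambda\rangle=:g(y).
$$
Cauchy–Schwarz gives $\|g\|\le m^{3/2}$. Finally, $g$ has the form
$$
g(y)=\sum_{x,z}\alpha(x)\sqrt{H(xyz)}\,\lambda(z).
$$
At each cut, its matrix is obtained from that of $\sqrt H$ by left and right multiplication, so its rank is at most $m$. ∎

Now suppose $\mathrm{KL}(P\|H)<\infty$. For $x\sim P$, define
$$
\ell_t=\log\frac{P(x_t\mid x_{<t})}{H(x_t\mid x_{<t})}.
$$
Add these terms from left to right. Whenever the running sum exceeds $\Delta$, put the current position in $B(x)$ and reset the sum to zero. Let $N=|B(x)|$. Each segment $I=(i,j]$ of $B(x)$ excludes the break that ends it, so
$$
P(x_I\mid x_{\le i})\le e^\Delta H(x_I\mid x_{\le i}). \tag{7}
$$

**Lemma D.2.** We have $(\Delta-1)\,\mathbb EN\le\mathrm{KL}(P\|H)$. If $P\le e^\Delta H$ pointwise, then $N=0$.

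*Proof.* Let $\sigma_0=0$. For $1\le l\le T$, let $\sigma_l$ be the $l$-th break, or $T$ if there is none. These are stopping times. Let $S_l$ be the sum of $\ell_t$ over $\sigma_{l-1}<t\le\sigma_l$. Then
$$
\sum_lS_l=\log\frac{P(x)}{H(x)},\qquad N=\sum_l\mathbf 1\{S_l>\Delta\}.
$$
Since $\mathbb E[e^{-\ell_t}\mid x_{<t}]\le1$, optional stopping gives $\mathbb Ee^{-S_l}\le1$. The function $s-1+e^{-s}$ is nonnegative, and it exceeds $\Delta-1$ for $s>\Delta$. Thus
$$
\mathbb ES_l\ge\mathbb E[S_l-1+e^{-S_l}]\ge(\Delta-1)\Pr[S_l>\Delta].
$$
Summing over $l$ proves the first claim. For the second, the inequality $P\le e^\Delta H$ passes to prefix marginals, so the first break never occurs. ∎

### D.3 Proof of Theorem 4.2

**Construction.** Set
$$
\zeta=\frac{\varepsilon}{10},\qquad p=\frac\zeta T,\qquad
M=\frac{2T^2m^{3/2}\big(2+T\log(q/p)\big)}{\zeta},\qquad
\kappa=\frac{\zeta e^{-\Delta/2}}{M},
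$$
and let $L=2+\log(2q/p)+4\log(2M)$. Apply Lemma 4.1 to each of the at most $T^2$ intervals, with failure probability $\delta/T^2$. Condition on the event that (2) holds for all of them, and define $Q$ by (3).

The student is linear recurrent. At each cut, take the direct sum of the states of all interval models that cross it. Add one coordinate for "a segment has just ended" and one for "a break has just occurred," starting in the latter. A break may follow either coordinate and has weight $p/q$. A segment $I$ may follow only the latter and has weight $(1-p)^{|I|}Q_I$. Summing the two coordinates at the end computes (3). The running time and width are as claimed.

**Comparison on segments.** Fix $H\in\mathcal H_m$ with finite divergence. For $x\sim P$ and $I=(i,j]$, abbreviate
$$
P_I=P(x_I\mid x_{\le i}),\qquad H_I=H(x_I\mid x_{\le i}),\qquad Q_I=Q_I(x_I),
$$
and define
$$
X_I=\frac{\sqrt{H_I}}{\sqrt{Q_I}+\kappa\sqrt{P_I}}.
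$$
By (2) and Lemma D.1, $\mathbb EX_I\le2m^{3/2}$. For $X=X_{(0,T]}$, taking $v=\sqrt H$ in (2) gives the sharper bound $\mathbb EX\le1+\zeta$.

Let $\mathcal E$ be the event that $X_I>M$ for some interval $I$. Markov's inequality and a union bound give
$$
\Pr[\mathcal E]\,\big(2+T\log(q/p)\big)\le\zeta. \tag{8}
$$
Outside $\mathcal E$, (7) shows that every segment $I$ of $B(x)$ satisfies
$$
\kappa\sqrt{P_I}\le\frac\zeta M\sqrt{H_I}\le\zeta\big(\sqrt{Q_I}+\kappa\sqrt{P_I}\big).
$$
Therefore
$$
H_I/Q_I\le X_I^2/(1-\zeta)^2. \tag{9}
$$

**Comparison on sequences.** Taking products over the segments of $B(x)$, we have
$$
H(x)\le\prod_IH_I,\qquad Q(x)\ge(1-\zeta)(p/q)^N\prod_IQ_I.
$$
We bound $\log(H(x)/Q(x))$ in three cases.

1. On $\mathcal E$, the term of (3) in which every position is a break gives the bound $T\log(q/p)$.
2. Outside $\mathcal E$ and with $N\ge1$, there are at most $N+1$ segments. By (9), the bound is
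$$
\log2+N\log(q/p)+2(N+1)\log(2M)\le(L-2)N.
$$
3. Outside $\mathcal E$ and with $N=0$, (9) gives the bound
$$
2\log X-3\log(1-\zeta)\le2(X-1)+6\zeta.
$$

Let $\mathcal G$ be the event of the third case. Since $X\ge0$,
$$
\mathbb E[(X-1)\mathbf 1_{\mathcal G}]\le1+\zeta-\Pr[\mathcal G]\le\zeta+\Pr[\mathcal E]+\mathbb EN.
$$
Adding the three contributions and applying (8) yields
$$
\mathrm{KL}(P\|Q)-\mathrm{KL}(P\|H)=\mathbb E\log\frac{H(x)}{Q(x)}\le9\zeta+L\,\mathbb EN.
$$
Both conclusions now follow from Lemma D.2. The event on which we conditioned does not depend on $H$, so they hold for all $H\in\mathcal H_m$ simultaneously. ∎

## E Deferred proofs for Section 5

### E.1 Proof of Theorem 5.1

We have $P^{(k)}\le2^{k+3}H_s$ pointwise and $H_s\in\mathcal H_2$. Part 3 follows from Theorem 4.2 with $\Delta=(k+3)\log2$. For the other parts, we simulate the learner using the LPN samples and then use its output as a test.

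**Simulation.** For Parts 1 and 2, prepend a uniform $u$ to each $\mathrm{LPN}_d$ sample. In the parity case this gives independent draws from $H_s$. Unless some $u$ repeats, they also have the law of draws from $P^{(k)}$ with random tables. A repetition has probability at most $t^22^{-d}=o(1)$. Each next-token distribution of $P^{(k)}$ along a sampled sequence is either uniform or a point mass on the observed token, according to its position. We can therefore supply the soft labels as well.

For Part 4, pad the secret with $d-k$ zeros. When a call first contains a complete string $u$, draw an $\mathrm{LPN}_k$ sample $(v',b')$. Use $v'$ as the first $k$ bits of $V(u)$, and use $b'$ as the final token of every sequence that begins with $u$. In the parity case, this answers all calls with exactly the law of $P^{(k)}$.

Stop any computation that exceeds its time bound, and replace invalid next-token outputs by uniform ones. The output $Q$ is then a distribution in both LPN cases.

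**The test.** Let
$$
Z(x)=\max\{\log(2^TQ(x)),-T\},
$$
so that $|Z|\le T$. Under the uniform distribution, Jensen's inequality gives $\mathbb EZ\le\log(1+e^{-T})=o(1)$.

If the learner matches $H_s$ on $P$, then
$$
\mathbb E_PZ\ge\mathbb E_P\log(2^TH_s)-0.1. \tag{10}
$$
We claim that $P$ may be replaced by $H_s$ in both expectations, at a cost of $o(1)$ and with probability $1-o(1)$. This is immediate in Part 1.

For $P=P^{(k)}$, condition on the learner's view and on the table entries at the at most $t$ strings $u$ that it has encountered. Let $F$ be either $Z$ or $\log(2^TH_s)$. Then $F$ is fixed and bounded by $T$. The quantity $\mathbb E_{P^{(k)}}F$ is an average of $2^d$ terms, one for each $u$. The terms for unseen strings are independent, with means $\mathbb E_{H_s}[F\mid u]$. The seen strings contribute an error of at most $2Tt2^{-d}$, and the variance of the average is at most $T^22^{-d}$. Chebyshev's inequality proves the claim.

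A direct calculation gives
$$
\mathbb E_{H_s}\log(2^TH_s)=\log2+\tfrac18\log\tfrac18+\tfrac78\log\tfrac78>0.31.
$$
By (10), in the parity case we have $\mathbb E_{H_s}Z\ge0.2$ with probability at least $2/3-o(1)$.

Finally, draw $O(T^2)$ fresh LPN samples and fill the missing coordinates with uniform bits. The resulting sequences follow $H_s$ in the parity case and are uniform otherwise. Accept if their average value of $Z$ exceeds $0.1$. By Chebyshev's inequality, with a sufficiently large constant in the sample size, the test accepts with probability at least $0.6$ in the parity case and at most $0.1$ otherwise. Its running time is $\mathrm{poly}(t,d)$. ∎
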